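# An Elementary Proof of the Dual Criterion for Exactness of the Relaxed Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the theorem of Bae, Yuan and Tai that describes solutions of the convex relaxed Potts model through a given dual maximizer. Its main consequence is that, if the dual maximizer selects a single label almost everywhere, this labeling globally minimizes the nonconvex Potts model. We prove the theorem and this consequence at full strength, using complementary slackness and one application of dominated convergence. The minimax theorem used in the original argument is not needed, and no compactness or separation argument replaces it. A further claim of the same authors, that two tied labels per point always permit a binary solution of the relaxation, is shown to be false. Given a dual maximizer with at most two tied labels, we obtain a half-integral solution. We obtain a binary one if the ties are bipartite, or if the dual costs are continuous and at most two labels tie at every point.

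**Keywords** Convex relaxation · Potts model · Duality · Total variation

## 1 Introduction

The Potts model divides an image domain into $n$ regions by minimizing the sum of a data term and the perimeters of the regions. It is nonconvex because each point must receive exactly one label. Zach et al. (2008) and Lellmann et al. (2009) studied the convex relaxation in which each point receives a probability vector instead. The relaxation is called exact if it has a binary minimizer, since such a minimizer also solves the Potts model.

For two labels, exactness follows by thresholding (Strang 1983; Chan et al. 2006). For more labels, Bae et al. (2011) introduced a dual model, each maximizer of which assigns a cost to every label at every point. Their Theorem 1 says that an associated primal solution uses only the cheapest labels. Their Proposition 1 concludes that the relaxation is exact if the cheapest label is unique. This step requires an associated primal solution to exist, which they obtain from an infinite-dimensional minimax theorem.

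Bae and Merkurjev (2017) carried these results over to graphs, again by means of a minimax theorem. Lellmann et al. (2013) proved a priori rounding bounds that need no dual solution. Gu et al. (2012) give optimality conditions in a purely binary formulation; we know that work only from its abstract and do not compare proofs with it.

### 1.1 Contributions and Organization

Our main contribution is a proof of Theorem 1 and Proposition 1 of Bae et al. (2011) that uses no existence theorem. We take the labeling selected by the dual maximizer and verify its optimality directly, by differentiating the dual energy along a segment.

The underlying ideas are classical. Theorem 1 is complementary slackness, as it is in the earlier proofs, and we merely write it as an identity. The principle that a unique inner minimizer determines the derivative of a dual function goes back to Danskin (1967) and is standard in finite-dimensional Lagrangian duality (Bertsekas 1999). A similar perturbation occurs inside the proof of the minimax theorem in Ekeland and Témam (1999, Chap. VI). These arguments use compactness to make the perturbed minimizers converge. Here the inner minimum is taken pointwise over finitely many labels, so convergence is automatic. We are not aware of an earlier proof of the criterion along these lines.

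Section 2 introduces the models, and Sect. 2.3 contains the entire proof. Section 3 treats Proposition 2 of Bae et al. (2011), which allows two cheapest labels. That statement is false as printed, so we give a counterexample and a corrected version. The corrected version is proved in the appendix. Section 2 does not depend on this later material.

## 2 The Potts Model and Its Convex Relaxation

### 2.1 Continuous Potts Model

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, and let $n\ge2$, $\alpha>0$ and $f_1,\dots,f_n\in L^1(\Omega)$. Define the convex set

$$C_\alpha=\{p\in L^\infty(\Omega;\mathbb R^N):\ |p|\le\alpha,\ \operatorname{div}p\in L^1(\Omega),\ p\cdot\mathbf n|_{\partial\Omega}=0\},$$

with the boundary condition understood weakly. For a bounded measurable function $v$, put

$$J(v)=\sup_{p\in C_\alpha}\int_\Omega v\operatorname{div}p\,dx. \tag{1}$$

This is the usual dual expression of the scaled total variation $\alpha|Dv|(\Omega)$.

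Let $S$ be the set of measurable maps $u:\Omega\to\mathbb R^n$ with $u_i\ge0$ and $\sum_i u_i=1$. Maps that agree almost everywhere are identified. We call $u\in S$ *binary* if its values are among the unit vectors $e_1,\dots,e_n$. The *Potts model* minimizes

$$E^P(u)=\sum_{i=1}^n\Big(\int_\Omega u_if_i\,dx+J(u_i)\Big)$$

over the binary elements of $S$.

### 2.2 Primal, Primal-Dual and Dual Models

The *relaxed* or *primal model* minimizes $E^P$ over all of $S$. For $p=(p_1,\dots,p_n)\in C_\alpha^n$, the primal-dual energy is

$$E(u,p)=\int_\Omega\sum_{i=1}^n u_i(f_i+\operatorname{div}p_i)\,dx,$$

so that $E^P(u)=\sup_pE(u,p)$ by (1). The *dual model* maximizes

$$E^D(p)=\int_\Omega\min_i\,(f_i+\operatorname{div}p_i)\,dx$$

over $C_\alpha^n$. An average is at least a minimum, so

$$E^P(u)\ge E(u,p)\ge E^D(p)\qquad(u\in S,\ p\in C_\alpha^n). \tag{2}$$

As in Bae et al. (2011), $(u,p)$ is an *optimal primal-dual pair* if both inequalities are equalities. In that case (2) shows that $u$ minimizes $E^P$ and $p$ maximizes $E^D$.

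### 2.3 Global Optimums of the Relaxed Model

Given $p^*\in C_\alpha^n$, denote the dual costs, their minimum and the set of cheapest labels by

$$h_i=f_i+\operatorname{div}p_i^*,\qquad m=\min_ih_i,\qquad T(x)=\{i:h_i(x)=m(x)\}.$$

**Theorem 1** *Let $p^*$ be a maximizer of the dual model, or any other element of $C_\alpha^n$, and let $u\in S$. Then $(u,p^*)$ is an optimal primal-dual pair if and only if both of the following hold:*

(a) *for almost every $x$, $u_i(x)=0$ for all $i\notin T(x)$, and hence $\sum_{i\in T(x)}u_i(x)=1$;*

(b) *$J(u_i)=\int_\Omega u_i\operatorname{div}p_i^*\,dx$ for every $i$.*

*In particular, an optimal pair satisfies $u(x)=e_k$ at almost every point where $T(x)=\{k\}$.*

*Proof* The two gaps in (2) are

$$E(u,p^*)-E^D(p^*)=\sum_i\int_\Omega u_i\,(h_i-m)\,dx,$$

$$E^P(u)-E(u,p^*)=\sum_i\Big(J(u_i)-\int_\Omega u_i\operatorname{div}p_i^*\,dx\Big).$$

The first has nonnegative integrands, so it vanishes exactly when (a) holds. The second has nonnegative summands, so it vanishes exactly when (b) holds. □

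The necessity of (a) is Theorem 1 of Bae et al. (2011). Their pointwise conclusion has to be read almost everywhere, since the energies ignore null sets.

**Proposition 1** *Let $p^*$ maximize the dual model, and suppose that $T(x)=\{k(x)\}$ is a single label for almost every $x$. Then $u^*(x)=e_{k(x)}$ forms an optimal primal-dual pair with $p^*$. It is the unique global minimizer of both the relaxed model and the Potts model.*

*Proof* Fix $q\in C_\alpha^n$ and put $d_i=\operatorname{div}(q_i-p_i^*)$. For $0<t\le1$, convexity of $C_\alpha^n$ and maximality of $p^*$ give

$$0\ \ge\ \frac{E^D(p^*+t(q-p^*))-E^D(p^*)}{t}=\int_\Omega\min_i\Big(\frac{h_i-m}{t}+d_i\Big)\,dx .$$

The integrand lies between $\min_id_i(x)$ and $d_{k(x)}(x)$. For almost every $x$, it equals $d_{k(x)}(x)$ once $t$ is small, because $h_i(x)>m(x)$ for $i\ne k(x)$. Dominated convergence therefore yields

$$0\ \ge\ \int_\Omega d_{k(x)}(x)\,dx=E(u^*,q)-E(u^*,p^*).$$

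Taking the supremum over $q$ gives $E^P(u^*)=E(u^*,p^*)=\int_\Omega m\,dx=E^D(p^*)$. Thus the pair is optimal, and the binary map $u^*$ minimizes both models. Any minimizer of either model has the same energy, so it forms an optimal pair with $p^*$ and equals $u^*$ by Theorem 1. □

### 2.4 Discussions and Comments

The proof does not assume that a primal minimizer exists, that the duality gap vanishes, or that the selected regions have finite perimeter. All three are conclusions of Proposition 1. The existence of the dual maximizer is a hypothesis, as it is in the original statement.

We used only that $C_\alpha$ is convex and that $\operatorname{div}$ is linear with values in $L^1$. The same proof therefore covers the edge-weighted model of Bae et al. (2011), dual fields with $\operatorname{div}p\in L^2$, and the corresponding models on grids and graphs.

## 3 Two Minimal Labels

Proposition 2 of Bae et al. (2011) asserts that the relaxed model has a binary minimizer whenever a dual maximizer satisfies $|T(x)|\le2$ for all $x$. Its proof thresholds a component $u_k$ only on the set where one given pair of labels ties, and then applies a property of the level sets of $u_k$. However, the partly thresholded function need not be the indicator of a level set. The following version is valid.

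**Proposition 2** *Let $p^*$ maximize the dual model, and suppose that $|T(x)|\le2$ almost everywhere. Then the relaxed model has a minimizer whose components take values in $\{0,\frac12,1\}$. It has a binary minimizer, which also minimizes the Potts model, under either of the following additional conditions:*

(A) *the labels can be split into two nonempty classes such that, for almost every $x$, $T(x)$ contains at most one label from each class;*

(B) *the functions $h_i$ are continuous in $\Omega$, and $|T(x)|\le2$ at every point.*

The proof is in the appendix. Condition (A) always holds for $n=2$. In general the additional conditions cannot simply be omitted.

**Proposition 3** *Let $\Omega=(-1,1)^2$, $n=4$ and $\alpha>0$. There are bounded data $f_i$ and a dual maximizer $p^*$ of class $C^1(\overline\Omega)$ such that $|T(x)|=2$ at every point, while the relaxed model has no binary minimizer.*

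*Proof* Let $\psi(x_1)=\frac12\sin^3(\pi x_1/2)$ and

$$g_1=|\psi|,\qquad g_2=-|\psi|,\qquad g_3=\psi,\qquad g_4=-\psi .$$

Each $g_i$ is $C^2$, with $|g_i|\le\frac12$ and $g_i'(\pm1)=0$. Denote its graph by $\Gamma_i$, and define the subsets of $\Omega$

$$A_i=\{x_2\ge g_i(x_1)\}\quad(i=1,2),\qquad A_i=\{x_2<g_i(x_1)\}\quad(i=3,4).$$

For $x_1\ge0$, the pairs $A_1,A_3$ and $A_2,A_4$ are complementary. For $x_1\le0$, the pairs $A_1,A_4$ and $A_2,A_3$ are complementary. Hence every point lies in exactly two of the four sets.

Let $\nu_i(x_1)$ be the unit normal to $\Gamma_i$ pointing out of $A_i$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-\frac12,\frac12)$ and equals $1$ exactly at $0$. Set

$$p_i^*(x)=\alpha\,\chi(x_2-g_i(x_1))\,\nu_i(x_1),\qquad f_i=1-\mathbf 1_{A_i}-\operatorname{div}p_i^* .$$

The field $p_i^*$ is $C^1$, vanishes on the horizontal sides of $\Omega$ and is vertical on the vertical sides. Thus $p_i^*\in C_\alpha$. Since $h_i=1-\mathbf 1_{A_i}$, the set $T(x)=\{i:x\in A_i\}$ always has two elements. By the divergence theorem,

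$$\int_{A_i}\operatorname{div}p_i^*\,dx=\alpha\,\operatorname{length}(\Gamma_i)=J(\mathbf 1_{A_i}).$$

Hence $\bar u=\frac12(\mathbf 1_{A_1},\dots,\mathbf 1_{A_4})\in S$ satisfies (a) and (b) of Theorem 1. So $(\bar u,p^*)$ is an optimal pair, and $p^*$ is a dual maximizer.

Any minimizer $u$ of the relaxed model then also forms an optimal pair with $p^*$. By (b) and integration by parts,

$$\alpha|Du_i|(\Omega)=-\int_\Omega p_i^*\cdot dDu_i\le\int_\Omega|p_i^*|\,d|Du_i| .$$

Since $|p_i^*|<\alpha$ off $\Gamma_i$, the measure $Du_i$ vanishes off $\Gamma_i$. The interior of $A_i$ is connected, so together with (a) this gives $u_i=c_i\mathbf 1_{A_i}$ for constants $c_i$.

Now apply $\sum_iu_i=1$ above the curves, below them, and in the right and left wedges between them:

$$c_1+c_2=c_3+c_4=c_2+c_3=c_2+c_4=1 .$$

These equations force $c_i=\frac12$ for all $i$. Therefore $\bar u$ is the only minimizer. □

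The obstruction is the odd cycle of ties among labels $2,3,4$, which is familiar from the multiway cut relaxation of Călinescu et al. (2000). It also affects the graph version of the two-label statement in Bae and Merkurjev (2017).

To see this, take a triangle with unit edge weights and with vertices and labels $1,2,3$. Let $f_i(x)=4$ for $x=i$ and $f_i(x)=0$ otherwise. Let $p_i^*$ send one unit of flow to vertex $i$ from each other vertex. Then $h_i(i)=2$ and $h_i(x)=1$ for $x\ne i$, so exactly two labels tie at each vertex. The dual value $3$ equals the energy of the labeling with $u_i(x)=\frac12$ for $x\ne i$, so $p^*$ is a maximizer. A binary labeling costs at least $4$: it is either constant, or it cuts at least two edges at cost $2$ each.

## 4 Conclusions

If a dual maximizer selects one label almost everywhere, its first-order optimality condition already says that the selected labeling is globally optimal. This proves the exactness criterion of Bae, Yuan and Tai without a minimax theorem. If a dual maximizer has at most two tied labels almost everywhere, a half-integral minimizer exists, but an odd cycle of ties can rule out a binary one.

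## Appendix: Proof of Proposition 2

In the presence of ties, $p^*$ no longer determines a labeling, and an existence argument is needed. We include the standard one by separation.

**Lemma 1** *For every dual maximizer $p^*$ there is $u\in S$ such that $(u,p^*)$ is an optimal primal-dual pair.*

*Proof* Put $M=E^D(p^*)$. In $L^1(\Omega;\mathbb R^n)$, the nonempty convex sets

$$K=\{(f_i+\operatorname{div}q_i)_i:\ q\in C_\alpha^n\},\qquad U=\Big\{w:\int_\Omega\min_iw_i\,dx>M\Big\}$$

are disjoint, and $U$ is open. By the Hahn–Banach separation theorem, there are a nonzero $u\in L^\infty(\Omega;\mathbb R^n)$ and $c\in\mathbb R$ such that

$$\int_\Omega u\cdot z\,dx\le c<\int_\Omega u\cdot w\,dx\qquad(z\in K,\ w\in U).$$

The set $U$ is stable under adding nonnegative functions, so $u_i\ge0$. It is also stable under adding $(\varphi,\dots,\varphi)$ whenever $\int_\Omega\varphi\,dx=0$, so $\sum_iu_i$ is constant. This constant is positive, and after rescaling $u$ and $c$ we have $u\in S$.

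Taking $w_i\equiv(M+\varepsilon)/|\Omega|$ and letting $\varepsilon\downarrow0$ gives $c\le M$. Hence $E^P(u)\le M$, and (2) finishes the proof. □

We also use the coarea formula (Ambrosio et al. 2000, Theorem 3.40). For $v\in BV(\Omega;[0,1])$, almost every set $\{v>\gamma\}$ has finite perimeter in $\Omega$, and for every Borel set $B\subset\Omega$,

$$|Dv|(B)=\int_0^1|D\mathbf 1_{\{v>\gamma\}}|(B)\,d\gamma . \tag{3}$$

Averaging over thresholds is the method of Chan et al. (2006). The symmetric rounding below is in the spirit of the half-integrality results for vertex packing (Nemhauser and Trotter 1975).

*Proof of Proposition 2* Take $u$ from Lemma 1. Its energy is finite, so $u_i\in BV(\Omega)$. By Theorem 1, $u(x)$ is supported on $T(x)$ almost everywhere. For $0<\gamma<1$, put

$$a_i^\gamma=\mathbf 1_{\{u_i>\gamma\}},\qquad b_i^\gamma=\mathbf 1_{\{u_i\ge1-\gamma\}} .$$

Both vanish where $u_i=0$, and

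$$a_j^\gamma+b_k^\gamma=1\quad\text{wherever } u_j+u_k=1. \tag{4}$$

The set $\{u_i=1-\gamma\}$ is null for all but countably many $\gamma$. By (3), both $w^\gamma=a_i^\gamma$ and $w^\gamma=b_i^\gamma$ therefore satisfy

$$\int_0^1w^\gamma\,d\gamma=u_i,\qquad\int_0^1|Dw^\gamma|(B)\,d\gamma=|Du_i|(B). \tag{5}$$

It suffices to find maps $v^\gamma\in S$ with the required values and with

$$\int_0^1E^P(v^\gamma)\,d\gamma\le E^P(u), \tag{6}$$

since $u$ is a minimizer and so almost every $v^\gamma$ is then a minimizer too.

For the half-integral statement, take $v_i^\gamma=\frac12(a_i^\gamma+b_i^\gamma)$. At most two components of $u(x)$ are nonzero, so (4) gives $v^\gamma\in S$. Inequality (6) follows from (5), Fubini's theorem and the convexity of $J$.

For the binary statement, we first cover $\Omega$ by open sets $O_1,\dots,O_{n-1}$ with the following property: for almost every $x\in O_r$, the set $T(x)$ contains at most one label $\le r$ and at most one label $>r$.

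- Under (A), number the labels so that one class is $\{1,\dots,r\}$. Take $O_r=\Omega$ and the other sets empty.
- Under (B), let $O_r$ consist of all points where the property holds for $r$. These sets cover $\Omega$ because $|T(x)|\le2$ everywhere. They are open because continuity gives $T(y)\subset T(x)$ for $y$ near $x$.

Define $v^\gamma(x)=e_l$, where $l$ is the least index with $u_1(x)+\dots+u_l(x)>\gamma$. Almost everywhere on $O_r$, we have $u_j+u_k=1$ for some $j\le r<k$, and hence

$$v_i^\gamma=a_i^\gamma\quad(i\le r),\qquad v_i^\gamma=b_i^\gamma\quad(i>r).$$

Since $O_r$ is open, the distributional derivatives agree there as well. The cover is finite, so $v_i^\gamma\in BV(\Omega)$ for almost every $\gamma$. Partition $\Omega$ into Borel sets $B_r\subset O_r$, apply (5) on each $B_r$, and sum over $r$ and $i$. This gives (6) with equality. □
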